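# Complexity Analysis of Log-Concave Sampling under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradients make sampling feasible on large data sets, but the number of them that a sampler needs is only partly understood. Sharp results assume bounded variance, and they either fix the dimension or track only the accuracy. This paper analyzes sampling from a $\mu$-strongly log-concave, $L$-log-smooth density on $\mathbb R^d$ under the expected smoothness (ES) condition, whose constants $(A,B,C)$ let the variance grow with the potential and its gradient. We (i) reach total variation error $\varepsilon$ with
$$\widetilde O\left(\frac{Ad+BLd+C}{\mu\varepsilon}+\frac L\mu\sqrt{\frac d\varepsilon}\right)$$
expected queries; (ii) prove that the first term is necessary when $B=0$ or $d\ge L/\mu$; and (iii) show that, for an average of smooth convex losses with heterogeneity $\Delta$, the optimal number of examples is $\widetilde\Theta((L/\mu)(d+\Delta/\varepsilon))$. For variance bounded by $\sigma^2$, the noise term is $\widetilde O(\sigma^2/(\mu\varepsilon))$ in every dimension.

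## 1 Introduction

### 1.1 Background

Sampling from a density $\pi\propto e^{-f}$ is a basic step in Bayesian learning and private data analysis. When $f$ is an average over many examples, its gradient is replaced by a mini-batch estimate. Throughout, $f$ is $\mu$-strongly convex and $L$-smooth, $\kappa=L/\mu$, and $\varepsilon$ is the required total variation (TV) error.

**Historical foundations.** Welling and Teh [22] introduced stochastic gradient Langevin dynamics (SGLD). Dalalyan and Karagulyan [6] and Durmus et al. [9] gave nonasymptotic guarantees for log-concave targets. Bounding the relative entropy and applying Pinsker's inequality, as in [9], leads to a cost proportional to $\varepsilon^{-2}$.

**Bounded variance.** Suppose that the gradient noise has variance at most $\sigma^2$ everywhere. Chen et al. [5] proved that the optimal dependence on the accuracy is $1/\varepsilon$, and that it becomes polylogarithmic for sub-exponential noise. Ou and Wang [18] showed that, in each fixed dimension, the optimal expected number of queries is $\Theta(\log(1+\kappa)+\sigma^2/(\mu\varepsilon))$.

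**Expected smoothness.** Mini-batch gradients have unbounded variance even for least squares. In optimization, this is handled by the ES condition of Gower et al. [13] and Khaled and Richtárik [16]. Its variance form is
$$\mathbb E\|g(x)-\nabla f(x)\|^2\le 2A\,(f(x)-f^\star)+B\|\nabla f(x)\|^2+C, \tag{1}$$
where $g(x)$ is the stochastic gradient and $f^\star=\min f$. Bounded variance is the case $A=B=0$. Interpolation, in which all losses share a minimizer, gives $C=0$. Table 1 lists our bounds.

*Table 1. Expected cost of one sample with TV error $\varepsilon$. Constants and logarithmic factors are omitted.*

| Noise model | Upper bound | Lower bound |
|---|---|---|
| Bounded variance (gradient queries) | $\frac{\sigma^2}{\mu\varepsilon}+\kappa\sqrt{d/\varepsilon}$ | $\frac{\sigma^2}{\mu\varepsilon}$, known [5, 18] |
| ES (gradient queries) | $\frac{Ad+BLd+C}{\mu\varepsilon}+\kappa\sqrt{d/\varepsilon}$ | $\frac{Ad+C}{\mu\varepsilon}+\frac{Bd\min\{\kappa,d\}}{\varepsilon}$ |
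| Smooth convex losses (examples) | $\kappa(d+\Delta/\varepsilon)$ | $\kappa(d+\Delta/\varepsilon)$ |

**Modern developments.** With exact gradients, well-conditioned targets can be sampled to constant accuracy with $d^{o(1)}$ queries [17]. Under interpolation, stochastic gradient descent (SGD) converges linearly, like its deterministic counterpart [13]. It is therefore natural to ask whether interpolation also makes stochastic gradients as useful as exact ones for sampling.

### 1.2 Motivation

The two sharp results above leave the following questions open.

**Limitation 1 of Chen et al. [5]:** Their optimality statement for finite variance concerns the dependence on $\varepsilon$. It does not identify the optimal coefficient of $1/\varepsilon$ as a function of the dimension, the conditioning, and the noise level.

**Limitation 2 of Ou and Wang [18]:** Their bound is jointly optimal in $\kappa$, $\sigma^2$, and $\varepsilon$, but it treats $d$ as a constant. It also requires a uniform variance bound, which excludes the first two terms of (1).

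**Our motivation.** We seek the cost of gradient noise in arbitrary dimension, assuming only (1). There are two difficulties. With only two moments, rare large errors carry part of the mean and cannot simply be discarded. Moreover, the variance depends on the query point, so the sampler's errors affect the noise that it receives later.

### 1.3 Contributions

- We give a sampler with the complexity stated in the abstract (**Theorem 3.1**). To our knowledge, even under bounded variance, it is the first whose $1/\varepsilon$ term has no polynomial factor in $d$ or $\kappa$ beyond the noise level itself.
- We prove a lower bound for each of the three ES constants (**Theorem 3.2**), and give explicit costs for common mini-batch schemes (**Corollary 3.1**).
- We determine, up to logarithms, the number of examples needed when $f$ is an average of smooth convex losses (**Theorem 3.3**). Under interpolation it is $\widetilde\Theta(\kappa d)$, so the subpolynomial dimension dependence available with exact gradients is lost.

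In summary, the cost of noise is governed by the right-hand side of (1) at suboptimality of order $d$, rather than by its value at the minimizer.

## 2 Stochastic Sampling Problem and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\nu(\varphi)=\int\varphi\,d\nu$, and $\mathrm{TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$. Relative entropy is denoted by $\mathrm{KL}$ and the quadratic Wasserstein distance by $W_2$. If $\nu$ is a random probability measure, $\mathbb E\nu$ is the corresponding mixture. The notation $\widetilde O$ hides powers of logarithms of the problem parameters. Standard inequalities are collected in Appendix A.

**Stochastic Sampling Problem.** An algorithm adaptively queries points $x$. Each query returns a fresh random vector $g(x)$ whose law depends only on $x$. The algorithm must output a point whose law is within TV distance $\varepsilon$ of $\pi\propto e^{-f}$. This law includes the randomness of the oracle. As in [18], the cost is the worst-case expected number of queries. The constants in the following assumptions are known to the algorithm.

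**Assumption 1 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and the minimizer satisfies $\|x^\star\|\le R$.

**Assumption 2 (Unbiasedness).** For all $x$, $\mathbb E g(x)=\nabla f(x)$.

**Assumption 3 (Expected smoothness).** Inequality (1) holds for all $x$, with $A,B,C\ge0$.

**Remark 2.1 (Second-moment form).** In [16], the right-hand side of (1) bounds $\mathbb E\|g(x)\|^2$. That form implies (1) with $B$ replaced by $\max\{B-1,0\}$. Conversely, (1) implies that form with $B$ replaced by $B+1$.

For the upper bound we normalize $f^\star=0$, and we set
$$a=A+BL,\qquad \Sigma=ad+C .$$
By Lemma A.1, the variance of $g(x)$ is then at most $2af(x)+C$.

### 2.1 Bounding the Effect of a Random Tilt

A linear perturbation of a potential has a first-order effect in TV. A *centered random* perturbation has only a second-order effect, and two moments suffice to show this.

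**Lemma 2.1 (Random tilts).** *Let $U$ be $\lambda$-strongly convex and let $\nu_y\propto e^{-U(x)+\langle y,x\rangle}$.*

*(a) For every $\delta\in\mathbb R^d$, $\mathrm{TV}(\nu_{y+\delta},\nu_y)\le\|\delta\|/(2\sqrt\lambda)$.*

*(b) If $\delta$ is random and $\mathbb E\delta=0$, then $\mathrm{TV}(\mathbb E\nu_{y+\delta},\nu_y)\le\mathbb E\|\delta\|^2/(2\lambda)$.*

*Proof.* Let $\Lambda(y)$ be the logarithm of the normalizing constant. By Lemma A.2, $\nabla^2\Lambda(y)=\mathrm{Cov}(\nu_y)\preceq I/\lambda$. Hence
$$\mathrm{KL}(\nu_y\|\nu_{y+\delta})=\Lambda(y+\delta)-\Lambda(y)-\langle\nabla\Lambda(y),\delta\rangle\le\frac{\|\delta\|^2}{2\lambda},$$
and Pinsker's inequality gives (a). For (b), Jensen's inequality gives, at every $x$,
$$\frac{\mathbb E\nu_{y+\delta}(x)}{\nu_y(x)}\ge\exp\Big(\mathbb E\big[\langle\delta,x\rangle-\Lambda(y+\delta)+\Lambda(y)\big]\Big)\ge1-\frac{\mathbb E\|\delta\|^2}{2\lambda}.$$
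Integrating the positive part of $\nu_y-\mathbb E\nu_{y+\delta}$ proves the claim. ∎

### 2.2 Bounding the Suboptimality of Tilted Targets

We will let gradient noise reach the output only through tilts. For this we use stochastic localization [11] in its Bayesian form [10]. Call $(t,y)$ *admissible* if $t>0$ or $(t,y)=(0,0)$, and define
$$V_{t,y}(x)=f(x)+\tfrac t2\|x\|^2-\langle y,x\rangle,\qquad \pi_{t,y}\propto e^{-V_{t,y}},\qquad\lambda=\mu+t .$$
The potential $V_{t,y}$ is $\lambda$-strongly convex. An *exact step* from $(t,y)$ draws independent $Y\sim\pi_{t,y}$ and $Z\sim N(0,I)$, and sets
$$t'=t+\lambda,\qquad y'=y+\lambda Y+\sqrt\lambda\,Z. \tag{2}$$
The likelihood of $Y=x$ given $y'$ is proportional to $\exp(\langle y'-y,x\rangle-\lambda\|x\|^2/2)$. Thus the conditional law of $Y$ given $y'$ is $\pi_{t',y'}$, and
$$\mathbb E\,\pi_{t',y'}=\pi_{t,y}. \tag{3}$$

The ES condition involves $f$, whereas the sampler works with $V_{t,y}$. A free energy connects the two. For $t>0$, put
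$$\gamma_{t,y}=N(y/t,I/t),\qquad H(t,y)=-\log\gamma_{t,y}(e^{-f})\ge0 .$$
Also put $H(0,0)=d$ and $H_\star=d+\frac d2\log(1+\kappa)$. The next proposition is proved in Appendix B.

**Proposition 2.1 (Free energy).** *Let $(t,y)$ be admissible, and write $H=H(t,y)$ and $V=V_{t,y}$.*

*(a) We have $\pi_{t,y}(f)\le H$, and $f(x)\le H+V(x)-\min V$ for all $x$.*

*(b) If $t>0$, then $\sqrt{H(t,\cdot)}$ is $(2t)^{-1/2}$-Lipschitz.*

*(c) An exact step satisfies $\mathbb EH(t',y')\le H$ if $t>0$, and $\mathbb EH(t',y')\le H_\star$ if $t=0$.*

*(d) If $t>0$, then $\mathrm{TV}(\pi_{t,y},\gamma_{t,y})\le\sqrt{LH/(2t)}$.*

### 2.3 Bounding the Mean-Square Error

We approximate the variable $Y$ in (2) by a Langevin process that queries gradients at random times. Fix an admissible $(t,y)$ and a Brownian motion $W$. A *run with step size $h$* starts from $X_0=v_0=0$ and uses an independent Poisson clock of rate $1/h$.

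- Between rings, $v$ is constant and $dX_s=-(v_s+tX_s-y)\,ds+\sqrt2\,dW_s$.
- At a ring, query $g=g(X_{s-})$ and set $X_s=X_{s-}-h(g-v_{s-})$ and $v_s=g$.

The jumps make the mean drift exactly $-\nabla V_{t,y}(X_s)$. A run of duration $T$ makes $T/h$ queries in expectation. The dynamics between rings are linear, so several runs with the same $W$ can be simulated exactly from Gaussian variables on their merged time grid.

For the analysis only, let $dY_s=-\nabla V_{t,y}(Y_s)\,ds+\sqrt2\,dW_s$, with an independent initial point $Y_0\sim\pi_{t,y}$. Then $Y_s\sim\pi_{t,y}$ for all $s$.

**Lemma 2.2 (Mean-square error under ES).** *Let Assumptions 1–3 hold, and let $H=H(t,y)$. If $28ah\le1$, $18Lh\le1$, and $2\lambda h\le1$, then*
$$\lambda\,\mathbb E\|X_T-Y_T\|^2\le\lambda e^{-\lambda T}\Big(4R^2+\frac{9H}\mu\Big)+28h\big(a(H+2d)+C\big)+12L^2dh^2 .$$

*Proof.* Write $V=V_{t,y}$ and $m=\arg\min V$. Let $U_s$ be the value of $Y$ at the last ring up to time $s$, with $U_s=Y_0$ before the first ring. Suppressing the time index, define
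$$E_1=\mathbb E\|X-Y\|^2,\qquad E_2=\mathbb E\|X-m\|^2,\qquad E_3=\mathbb E\|v-\nabla f(U)\|^2,$$
$$D_1=\mathbb E\langle\nabla V(X)-\nabla V(Y),X-Y\rangle,\qquad D_2=\mathbb E\langle\nabla V(X),X-m\rangle .$$
For a fresh oracle answer $g(X)$, let
$$\mathcal N=\mathbb E\|g(X)-\nabla f(X)\|^2,\qquad Q=\mathbb E\|g(X)-v\|^2 .$$
Strong convexity gives $D_1\ge\lambda E_1$ and $D_2\ge\lambda E_2$. Cocoercivity of $\nabla f$ gives $\mathbb E\|\nabla f(X)-\nabla f(Y)\|^2\le LD_1$. By ES, Proposition 2.1(a), and convexity of $V$,
$$\mathcal N\le2a(H+D_2)+C. \tag{4}$$

The drifts grow at most linearly, and the second moments of the jumps grow at most quadratically. Second moments are therefore finite on bounded time intervals, and Itô's formula gives, for almost every $s$,
$$E_1'=-2D_1+hQ,\qquad E_2'=-2D_2+2d+hQ,\qquad hE_3'\le\mathcal N+LD_1-E_3. \tag{5}$$
For example, the jumps contribute $-2\mathbb E\langle X-Y,\nabla f(X)-v\rangle+hQ$ to $E_1'$, and the term involving $v$ cancels against the drift.

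We next bound $Q$. The process $Y$ is stationary and reversible. If $P_r$ is its semigroup, the spectral theorem gives
$$\mathbb E(\varphi(Y_r)-\varphi(Y_0))^2=2\langle\varphi,(I-P_r)\varphi\rangle_{L^2(\pi_{t,y})}\le2r\,\pi_{t,y}(\|\nabla\varphi\|^2).$$
Apply this to each coordinate. The time since the last ring is independent of $Y$ and has mean at most $h$, so $\mathbb E\|Y-U\|^2\le2dh$. Splitting $\nabla f(X)-v$ at $\nabla f(Y)$ and $\nabla f(U)$ yields
$$Q\le\mathcal N+3LD_1+6L^2dh+3E_3. \tag{6}$$

Let $\alpha=28ah\le1$ and $\Phi=E_1+\alpha E_2+12h^2E_3$. Combining (4)–(6), we obtain
$$\begin{aligned}\Phi'&\le-(2-18Lh)D_1-2\alpha D_2-6hE_3+14h\mathcal N+2\alpha d+12L^2dh^2\\&\le-D_1-\alpha D_2-6hE_3+\alpha(H+2d)+14hC+12L^2dh^2\\&\le-\lambda\Phi+28h\big(a(H+2d)+C\big)+12L^2dh^2 .\end{aligned}$$
Finally, $\|x\|^2\le2R^2+4f(x)/\mu$ for all $x$. Proposition 2.1(a) gives $\mathbb Ef(Y_0)\le H$ and $f(m)\le H$. Thus $E_1(0)$ and $E_2(0)$ are at most $2R^2+4H/\mu$, and $12h^2E_3(0)\le24h^2LH\le H/\mu$. Grönwall's inequality completes the proof. ∎

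## 3 Main Result

Fix $0<\varepsilon\le1/4$. Let $K$ be the least positive integer such that $2^K-1\ge2\kappa(2H_\star+K)/\varepsilon^2$, and put
$$\bar H=2H_\star+K,\qquad S=2a\bar H+C,\qquad J=\lceil\log_2(K/\varepsilon)\rceil,\qquad\rho=\frac\varepsilon{4JK}.$$
Note that $J\ge2$ and $\rho\le1/32$. For $k\ge0$, let $\lambda_k=2^k\mu$, $t_k=\lambda_k-\mu$, and
$$h_k=\min\Big\{\frac\rho{84S},\ \frac{\sqrt{\rho/d}}{6L},\ \frac1{2\lambda_k}\Big\},\qquad T_k=\frac1{\lambda_k}\log\frac{3\cdot2^J\lambda_k(4R^2+9\bar H/\mu)}\rho .$$
The first entry of the minimum is omitted if $S=0$.

**Algorithm.** Set $y_0=0$. For $k=0,\dots,K-1$, perform the following steps.

1. For $0\le j\le J$, let $X^{(j)}$ denote the position at time $T_k$ of a run for $(t_k,y_k)$ with step size $2^{-j}h_k$. These runs share one fresh Brownian motion.
2. Draw independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$ and form
$$\widehat X=X^{(0)}+\sum_{j=1}^J2^jI_j\big(X^{(j)}-X^{(j-1)}\big).$$
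Execute only the runs that this expression requires.
3. Set $y_{k+1}=y_k+\lambda_k\widehat X+\sqrt{\lambda_k}\,Z_k$, with a fresh $Z_k\sim N(0,I)$.

Output a draw from $\gamma_{t_K,y_K}$.

Step 2 is a randomized multilevel estimator [1, 12, 20]. Its error has a centered part of order $\sqrt{\varepsilon/\lambda_k}$ and a remaining part of order $\varepsilon/\sqrt{\lambda_k}$. By Lemma 2.1, each part costs only order $\varepsilon$ in TV. We first make this precise for one stage. Write $H_k=H(t_k,y_k)$ and $\bar\pi_k=\mathbb E\pi_{t_k,y_k}$, so that $\bar\pi_0=\pi$.

**Lemma 3.1 (One-stage error under ES).** *If $0\le k<K$ and $\mathbb EH_k\le\bar H$, then*
$$\mathrm{TV}(\bar\pi_{k+1},\bar\pi_k)\le\frac\varepsilon{2K},\qquad\sqrt{\mathbb EH_{k+1}}\le\sqrt{\max\{\mathbb EH_k,H_\star\}}+\frac1{2\sqrt K}.$$

*Proof.* Write $\lambda=\lambda_k$. Let $Y$ be the endpoint of the stationary process coupled to the runs of this stage. Every step size $2^{-j}h_k$ satisfies the conditions of Lemma 2.2. Apply that lemma conditionally on $y_k$. Its bound is affine in $H_k$, and $2d\le\bar H$. After averaging over $y_k$, each of its three terms is at most $2^{-j}\rho/3$. Hence
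$$\lambda\,\mathbb E\|X^{(j)}-Y\|^2\le2^{-j}\rho\qquad(0\le j\le J). \tag{7}$$
For the analysis, regard all runs as defined, whether or not they are executed. Conditionally on everything except the $I_j$, the mean of $\widehat X$ is $X^{(J)}$. Independence of the $I_j$ and (7) give
$$\lambda\,\mathbb E\|\widehat X-X^{(J)}\|^2\le\sum_{j=1}^J2^j\lambda\,\mathbb E\|X^{(j)}-X^{(j-1)}\|^2\le6J\rho. \tag{8}$$

Let $y'$ and $y''$ be obtained from Step 3 by replacing $\widehat X$ with $Y$ and $X^{(J)}$, respectively. Then $y'$ is an exact step, so $\mathbb E\pi_{t_{k+1},y'}=\bar\pi_k$ by (3). The potentials at time $t_{k+1}$ are $2\lambda$-strongly convex.

To compare $y_{k+1}$ with $y''$, apply Lemma 2.1(b) conditionally on everything except the $I_j$. To compare $y''$ with $y'$, apply Lemma 2.1(a). By convexity of TV, (7), and (8),
$$\mathrm{TV}(\bar\pi_{k+1},\bar\pi_k)\le\frac{6J\rho}4+\sqrt{\frac{2^{-J}\rho}8}\le\frac{3\varepsilon}{8K}+\frac\varepsilon{8K}.$$

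For the second claim, orthogonality of the two errors gives $\lambda\mathbb E\|\widehat X-Y\|^2\le7J\rho$. Since $t_{k+1}\ge\lambda$, Proposition 2.1(b) and Minkowski's inequality imply
$$\sqrt{\mathbb EH_{k+1}}\le\sqrt{\mathbb EH(t_{k+1},y')}+\sqrt{7J\rho/2}.$$
Proposition 2.1(c) bounds the first term. The second equals $\sqrt{7\varepsilon/(8K)}\le1/(2\sqrt K)$. ∎

**Theorem 3.1 (Sampling guarantee under ES).** *Let Assumptions 1–3 hold and let $0<\varepsilon\le1/4$. The output of the algorithm is within TV distance $\varepsilon$ of $\pi$. With $\ell=\log(\kappa d(2+\mu R^2)/\varepsilon)$, its expected number of queries is*
$$O\left(\ell^5\,\frac{Ad+BLd+C}{\mu\varepsilon}+\ell^3\,\kappa\sqrt{\frac d\varepsilon}\right),$$
*where the implied constant is absolute.*

*Proof.* We have $H_0=d\le H_\star$. Induction with Lemma 3.1 gives, for all $k\le K$,
$$\mathbb EH_k\le\Big(\sqrt{H_\star}+\frac k{2\sqrt K}\Big)^2\le2H_\star+\frac K2\le\bar H .$$
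Summing the one-stage errors gives $\mathrm{TV}(\bar\pi_K,\pi)\le\varepsilon/2$. The output has law $\mathbb E\gamma_{t_K,y_K}$. By Proposition 2.1(d) and the choice of $K$,
$$\mathrm{TV}(\mathbb E\gamma_{t_K,y_K},\bar\pi_K)\le\sqrt{L\bar H/(2t_K)}\le\varepsilon/2 .$$

Run $j$ is executed with probability at most $2^{1-j}$ and makes $2^jT_k/h_k$ expected queries. Stage $k$ therefore costs at most $2(J+1)T_k/h_k$. Each of $J$, $K$, and $\lambda_kT_k$ is $O(\ell)$, and $\sum_k\lambda_k^{-1}\le2/\mu$. The total cost is
$$O\Big(\ell^2\Big[\frac S{\mu\rho}+\kappa\sqrt{d/\rho}+K\Big]\Big).$$
Substituting $S=O(\ell\Sigma)$ and $1/\rho=O(\ell^2/\varepsilon)$ completes the proof. ∎

We now show that each ES constant contributes to the cost. The $C$ term is known [5, 18]. For $A$ and $B$, an algorithm could query where the noise is small. The two hard potentials must therefore be nearly indistinguishable in exactly those regions.

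**Theorem 3.2 (Lower bound under ES).** *Let $d\ge2$, $\kappa\ge4$, $R\ge\mu^{-1/2}$, and $\varepsilon\le1/900$. Every algorithm that has TV error at most $\varepsilon$ on all instances satisfying Assumptions 1–3 has worst-case expected query count at least*
$$\frac c\varepsilon\left(\frac{Ad+C}\mu+Bd\min\{\kappa,d\}\right),$$
*where $c>0$ is absolute.*

*Proof.* It suffices to treat each positive term separately. Let $m=d-1$, $s=90\varepsilon\le1/10$, and $\beta\in[2\mu,L/2]$. In the coordinates $u=\sqrt{2\mu}\,x_1$ and $w=\sqrt\beta\,(x_2,\dots,x_d)$, define
$$f_0=\tfrac12(u^2+\|w\|^2),\qquad f_1=f_0+s\psi,\qquad\psi=\chi(w)\sin u,$$
where either $\chi(w)=1-e^{-\|w\|^2/m}$ or $\chi\equiv1$.

In both cases $|\chi|\le1$, $\|\nabla\chi\|\le1$, and $\|\nabla^2\chi\|_{\rm op}\le2$. The Hessian of $\psi$ in $(u,w)$ thus has norm at most $3$, and that of $f_1$ lies between $I/2$ and $2I$. Consequently, both potentials are $\mu$-strongly convex and $L$-smooth in $x$. For the first choice of $\chi$, the minimizer of $f_1$ is $0$. For the second, it satisfies $|u|\le s$ and $w=0$. Hence Assumption 1 holds.

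Under $\pi_0$, the vector $(u,w)$ is standard Gaussian. For the first choice of $\chi$, its mean is $1-(1+2/m)^{-m/2}\ge1-3^{-1/2}$. In both cases,
$$\pi_0(\psi^2)\ge\tfrac12(1-e^{-2})(1-3^{-1/2})^2>0.077 .$$
Since $\psi$ is odd in $u$, we have $\pi_0(\psi)=0$ and
$$-\pi_1(\psi)=\frac{\pi_0(\psi\sinh(s\psi))}{\pi_0(\cosh(s\psi))}\ge\frac{0.077\,s}{\cosh s}.$$
As $|\psi|\le1$, this gives $\mathrm{TV}(\pi_0,\pi_1)\ge s/30=3\varepsilon$.

Suppose that, for some $r>0$ and at every point,
$$\|\nabla f_1-\nabla f_0\|^2\le r\big(2A(f_1-f_1^\star)+B\|\nabla f_1\|^2+C\big), \tag{9}$$
with gradients taken in $x$. Give $f_0$ its exact oracle. Give $f_1$ the oracle
$$g=\nabla f_0+\frac\zeta p(\nabla f_1-\nabla f_0),\qquad\zeta\sim\mathrm{Bernoulli}(p),\quad p=\frac r{1+r}.$$
This oracle is unbiased and has variance $\|\nabla f_1-\nabla f_0\|^2/r$, so it satisfies (1). Lemma A.3 gives a lower bound of $\varepsilon/r$ expected queries.

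It remains to find $r$. For $\chi=1-e^{-\|w\|^2/m}$, we have $\chi\le\|w\|/\sqrt m$ and $\|\nabla\chi\|\le2\|w\|/m$. Therefore
$$\|\nabla f_1-\nabla f_0\|^2\le s^2\|w\|^2\Big(\frac{2\mu}m+\frac{4\beta}{m^2}\Big).$$

*Case 1 (the constant $A$).* Take this $\chi$ and $\beta=2\mu$. Since $f_1-f_1^\star\ge\|w\|^2/4$, (9) holds with $r=20\mu s^2/(Am)$.

*Case 2 (the constant $B$).* Take this $\chi$ and $\beta=L/2$. Since $\|\nabla_wf_1\|\ge\|w\|/2$, we have $\|\nabla f_1\|^2\ge L\|w\|^2/8$. Thus (9) holds with $r=16s^2(\kappa^{-1}+m^{-1})/(Bm)$.

*Case 3 (the constant $C$).* Take $\chi\equiv1$ and $\beta=2\mu$. Then (9) holds with $r=2\mu s^2/C$.

Substituting $s=90\varepsilon$ and $m\ge d/2$ proves the theorem. ∎

**Corollary 3.1 (Optimal and mini-batch-specific bounds).**

*(a) In the setting of Theorem 3.2, suppose that $\Sigma\ge L\sqrt{d\varepsilon}$, and that $B=0$ or $d\ge\kappa$. Then the optimal expected query count is $\widetilde\Theta(\Sigma/(\mu\varepsilon))$.*

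*(b) Let $f=\frac1n\sum_if_i$ satisfy Assumption 1, where $n\ge2$ and each $f_i$ is $L_i$-smooth and bounded below. Put $\Delta=f^\star-\frac1n\sum_i\inf f_i$. Then*
$$\widetilde O\Big(\frac{A(d+\Delta)}{\mu\varepsilon}+\kappa\sqrt{d/\varepsilon}\Big)$$
*unbiased mini-batch gradients suffice in expectation, where:*

1. *$A=\max_iL_i/(\tau nq_i)$ for $\tau$ draws with replacement with probabilities $q_i$;*
2. *$A=\max_i(1-p_i)L_i/(np_i)$ for independent inclusion with probabilities $p_i$;*
3. *$A=\frac{n-\tau}{\tau(n-1)}\max_iL_i$ for a uniformly random subset of size $\tau$.*

*Proof.* In (a), the condition on $\Sigma$ gives $\kappa\sqrt{d/\varepsilon}\le\Sigma/(\mu\varepsilon)$, so Theorems 3.1 and 3.2 match. For (b), the second-moment form of ES holds with the stated $A$, with $B\le1$, and with $C=2A\Delta$. This is [16, Proposition 3]; see also [15] for a detailed derivation. By Remark 2.1, (1) holds with $(A,0,2A\Delta)$, and Theorem 3.1 applies. ∎

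Our last result concerns a more informative oracle. Let $f=\mathbb Ef_\xi$ satisfy Assumption 1. Suppose that every $f_\xi$ is convex, $L$-smooth, and bounded below, and that $f^\star-\mathbb E\inf f_\xi\le\Delta$ for a known $\Delta\ge0$. One *example* reveals the entire function $f_\xi$ for a fresh draw of $\xi$ from an unknown distribution. The proof is given in Appendix C.

**Theorem 3.3 (Sample complexity for smooth convex losses).** *Let $\kappa\ge4$, $R\ge\mu^{-1/2}$, and $\varepsilon\le1/900$. The optimal worst-case expected number of examples needed to sample from $\pi$ with TV error $\varepsilon$ is*
$$\widetilde\Theta\Big(\kappa d+\frac{\kappa\Delta}\varepsilon\Big).$$
*The lower bound holds with no logarithmic loss.*

**Remark 3.1 (Implications for interpolation).** When $\Delta=0$, SGD minimizes $f$ with $\widetilde O(\kappa)$ examples, whereas sampling needs $\Omega(\kappa d)$. The upper bound in Theorem 3.3 reuses each example and does not count computation. However, by Lemma A.1 the gradient of one example satisfies (1) with $(L,0,2L\Delta)$. Theorem 3.1 therefore attains the same bound, up to logarithms, with one gradient per example whenever $\varepsilon$ is constant or $\Delta\ge d$.

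## 4 Related Work

The closest results are [5, 18]. The rare-event argument in Lemma A.3 is the standard mechanism behind such finite-variance lower bounds. Chatterji et al. [4] gave an earlier lower bound, which is not parametrized by the scale $\mu$. Raginsky et al. [19] analyzed SGLD with variance growing in $\|x\|^2$, and Das et al. [7] exploited cancellation of centered noise under stronger tail conditions.

Our sampler combines stochastic localization [10, 11] with multilevel debiasing [12, 20]. Asi et al. [1] used such debiasing to estimate minimizers, and we use it to estimate a coupled exact sample. Gradient evaluations at random times appear in randomized and Poisson midpoint methods [14, 21]. The proof of Theorem 3.3 uses Poisson auxiliary variables, as in [23], and a control variate near the minimizer, as in [2].

## 5 Conclusions

We showed that gradient noise costs $\widetilde O((Ad+BLd+C)/(\mu\varepsilon))$ expected queries in strongly log-concave sampling, and that this is optimal when $B=0$ or $d\ge\kappa$. We also determined the sample complexity for smooth convex losses up to logarithms. We do not claim that the noise-free term $\kappa\sqrt{d/\varepsilon}$ is optimal. The $B$ term for $d<\kappa$ and the complexity under a deterministic query budget are not settled here.

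## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Self-bounding property).** *If $\varphi\ge0$ is $L$-smooth, then $\|\nabla\varphi\|^2\le2L\varphi$, and $\sqrt\varphi$ is $\sqrt{L/2}$-Lipschitz.*

*Proof.* The first claim follows from $0\le\varphi(x-\nabla\varphi(x)/L)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$. Together with smoothness, it gives $\varphi(x+\delta)\le(\sqrt{\varphi(x)}+\sqrt{L/2}\,\|\delta\|)^2$. ∎

**Lemma A.2 (Standard functional inequalities; see [3]).** *Let $\nu\propto e^{-U}$ on $\mathbb R^d$ or on a ball, where $U$ is $\lambda$-strongly convex. Then $\mathrm{Cov}(\nu)\preceq I/\lambda$, and for every probability measure $\nu'\ll\nu$,*
$$W_2^2(\nu',\nu)\le\frac2\lambda\mathrm{KL}(\nu'\|\nu),\qquad\mathrm{KL}(\nu'\|\nu)\le\frac1{2\lambda}\nu'\Big(\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2\Big).$$
*The last inequality is used only for positive, continuously differentiable densities.*

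**Lemma A.3 (Rare events).** *Suppose that instance 0 has a deterministic oracle. Suppose that the oracle of instance 1 gives the same answer unless an independent event of probability $p$ occurs at that call. If $\mathrm{TV}(\pi_0,\pi_1)\ge3\varepsilon$, then any algorithm with error at most $\varepsilon$ on both instances makes at least $\varepsilon/p$ expected calls on instance 0.*

*Proof.* Run the algorithm on both instances with the same internal randomness. The number $N$ of calls on instance 0 is independent of the rare events. The outputs agree unless one of the first $N$ events occurs, which has probability at most $p\,\mathbb EN$. The output laws are at TV distance at least $\varepsilon$. ∎

## Appendix B. Proof of Proposition 2.1

Integration by parts gives $\pi(\langle\nabla f,x-x^\star\rangle)=d$. Hence $\pi(f)\le d$ and $\pi(\|x-x^\star\|^2)\le d/\mu$. This proves (a) for $t=0$.

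*Part (a) for $t>0$.* Since $d\pi_{t,y}/d\gamma_{t,y}=e^{H-f}$,
$$H=\pi_{t,y}(f)+\mathrm{KL}(\pi_{t,y}\|\gamma_{t,y}). \tag{10}$$
In particular, $\pi_{t,y}(f)\le H$. Let $\widetilde V(x)=f(x)+\frac t2\|x-y/t\|^2$ and $G=\min\widetilde V$. By $t$-strong convexity,
$$e^{-H}=\Big(\frac t{2\pi}\Big)^{d/2}\int e^{-\widetilde V}\le e^{-G}.$$
Thus $G\le H$. As $\widetilde V-V$ is constant, $f\le\widetilde V=G+V-\min V$.

*Part (b).* The Hessian of $H(t,\cdot)$ is $I/t-\mathrm{Cov}(\pi_{t,y})$, which lies between $0$ and $I/t$. Apply Lemma A.1.

*Part (c).* Let $t>0$. Compare the joint law of $(Y,y')$ in (2) with the joint law obtained when $Y\sim\gamma_{t,y}$ instead. Their relative entropy is $\mathrm{KL}(\pi_{t,y}\|\gamma_{t,y})$. The conditional laws of $Y$ given $y'$ are $\pi_{t',y'}$ and $\gamma_{t',y'}$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}(\pi_{t',y'}\|\gamma_{t',y'})\le\mathrm{KL}(\pi_{t,y}\|\gamma_{t,y}).$$
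Combining this with (3) and (10) proves the claim.

For $t=0$, we have $t'=\mu$ and $y'/\mu=Y+Z/\sqrt\mu$ with $Y\sim\pi$. The bound $f(x)\le L\|x-x^\star\|^2/2$ and a Gaussian integral give
$$H(\mu,y')\le\tfrac d2\log(1+\kappa)+\tfrac\mu2\|y'/\mu-x^\star\|^2 .$$
The last term has expectation at most $d$.

*Part (d).* Lemmas A.2 and A.1, together with part (a), give
$$\mathrm{KL}(\pi_{t,y}\|\gamma_{t,y})\le\frac{\pi_{t,y}(\|\nabla f\|^2)}{2t}\le\frac{LH}t .$$
Apply Pinsker's inequality. ∎

## Appendix C. Proof of Theorem 3.3

### Upper bound

In this proof we subtract a constant from each loss so that $\inf f_\xi=0$. Then $f^\star\le\Delta$. Write $F=f-f^\star$ and $\theta=\varepsilon/5$, and let $\mathcal D$ be the law of $\xi$. By Lemma A.1,
$$\mathbb E\|\nabla f_\xi(x)\|^2\le2L(F(x)+\Delta). \tag{11}$$

**Step 1 (a reference point).** Run SGD from $x_0=0$ with step size $\eta=\min\{1/(2L),\theta/(4L\Delta)\}$, where the second entry is omitted if $\Delta=0$. Strong convexity and (11) give
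$$\mathbb E\|x_{i+1}-x^\star\|^2\le(1-\eta\mu)\mathbb E\|x_i-x^\star\|^2-\eta\,\mathbb EF(x_i)+2\eta^2L\Delta .$$
Let $\bar x$ be the average of $x_0,\dots,x_{N-1}$ with weights proportional to $(1-\eta\mu)^{-i-1}$. Telescoping gives
$$\mathbb EF(\bar x)\le(1-\eta\mu)^NR^2/\eta+2\eta L\Delta\le\theta$$
for some $N=\widetilde O(\kappa+\kappa\Delta/\varepsilon)$. Thus $F(\bar x)\le1$ except with probability $\theta$. Fix such an $\bar x$. For all $x$,
$$\mu\|x-\bar x\|^2\le4F(x)+4. \tag{12}$$

**Step 2 (moving heavy tails into a tilt).** Call $\xi$ *heavy* if $f_\xi(\bar x)>\kappa(1+\Delta)$. By Markov's inequality, this has probability at most $1/\kappa$. For heavy $\xi$, let $\varphi_\xi$ be $f_\xi$ minus its tangent plane at $\bar x$. Otherwise, let $\varphi_\xi=f_\xi$.

Every $\varphi_\xi$ is nonnegative, convex, and $L$-smooth, with $\varphi_\xi(\bar x)\le\kappa(1+\Delta)$. By (12), their mean $\varphi$ satisfies
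$$\varphi(x)\le f(x)+\tfrac\mu2\|x-\bar x\|^2\le\Delta+2+3F(x). \tag{13}$$
Up to a constant, $f(x)=\varphi(x)+\langle b,x\rangle$, where $b=\mathbb E[\mathbf 1\{\xi\text{ heavy}\}\nabla f_\xi(\bar x)]$.

Estimate $b$ by an empirical mean $\hat b$ over $\lceil2\kappa(1+\Delta)/\theta\rceil$ fresh examples. The error $\delta=\hat b-b$ is centered, and $\mathbb E\|\delta\|^2\le\mu\theta$ by (11). Define
$$\tilde\pi\propto e^{-\varphi(x)-\langle\hat b,x\rangle}\propto e^{-f(x)-\langle\delta,x\rangle}.$$
Lemma 2.1(b) gives $\mathrm{TV}(\mathbb E\tilde\pi,\pi)\le\theta/2$. Moreover, $\|\delta\|^2\le\mu$ except with probability $\theta$. Fix such a $\delta$.

**Step 3 (restriction to a ball).** We have $|\langle\delta,x-x^\star\rangle|\le\sqrt{2F(x)}\le F(x)/4+2$. Convexity gives $F(x^\star+\frac25z)\le\frac25F(x^\star+z)$, so a change of variables yields
$$\tilde\pi(e^{F/4})\le e^4\,\frac{\int e^{-F/2}}{\int e^{-5F/4}}\le e^4(5/2)^d\le e^{d+4}.$$
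Set $r=4(d+4+2\log(1/\theta))$, so that $\tilde\pi(e^{(F-r)/4})\le\theta^2$. By (12), the ball
$$\mathcal B=\{x:\mu\|x-\bar x\|^2\le8r\}$$
contains $\{F\le r\}$. Let $\omega$ be $\tilde\pi$ conditioned on $\mathcal B$. Then $\mathrm{TV}(\omega,\tilde\pi)\le\theta^2$ and $\omega(e^{(F-r)_+/4})\le1+2\theta^2$. The Donsker–Varadhan inequality gives, for every law $\nu$ on $\mathcal B$,
$$\nu\big((F-r)_+\big)\le4\,\mathrm{KL}(\nu\|\omega)+8\theta^2. \tag{14}$$

**Step 4 (a Gibbs sampler).** Let $M=10^4\kappa(r+\Delta)$. On $\mathcal B$, Lemma A.1 gives
$$\varphi_\xi(x)\le2\varphi_\xi(\bar x)+L\|x-\bar x\|^2\le M/2 .$$
This bound also holds on the two exceptional events, so the following transition $P$ is always defined. From $x\in\mathcal B$:

1. Draw a $\mathrm{Poisson}(M)$ number of fresh examples, and keep each with probability $1-\varphi_\xi(x)/M$. Call the retained collection $\mathcal S$.
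2. Draw the next point from the density on $\mathcal B$ proportional to $e^{-\langle\hat b,z\rangle}\prod_{\xi\in\mathcal S}(1-\varphi_\xi(z)/M)$.

The law $Q_x$ of $\mathcal S$ is that of a Poisson process with intensity $(M-\varphi_\xi(x))\mathcal D(d\xi)$. Relative to the process with intensity $M\mathcal D$, its density is $e^{\varphi(x)}\prod_{\xi\in\mathcal S}(1-\varphi_\xi(x)/M)$. The second operation thus draws from the conditional law of $x$ under $\omega(dx)Q_x(d\mathcal S)$. Consequently, $\omega P=\omega$.

The relative entropy between Poisson processes with intensity densities $\alpha$ and $\alpha'$ is $\int(\alpha\log(\alpha/\alpha')-\alpha+\alpha')$, which is at most $\int(\alpha-\alpha')^2/\alpha'$. Together with Lemma A.1, this gives
$$\mathrm{KL}(Q_x\|Q_{x'})\le\frac2M\mathbb E\big(\varphi_\xi(x)-\varphi_\xi(x')\big)^2\le\frac{2L}M\|x-x'\|^2\big(\varphi(x)+\varphi(x')\big). \tag{15}$$
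On $\mathcal B$ we have $\|x-x'\|^2\le32r/\mu$, and (13) gives $\varphi\le4(r+\Delta)+3(F-r)_+$.

Write $\mathcal K=\mathrm{KL}(\nu\|\omega)$, and average (15) over a $W_2$-optimal coupling of $\nu$ and $\omega$. Joint convexity of relative entropy, data processing, Lemma A.2, and (14) yield
$$\mathrm{KL}(\nu P\|\omega)\le\frac{2\kappa}M\Big[16(r+\Delta)\mathcal K+96r(4\mathcal K+16\theta^2)\Big]\le\frac{\mathcal K+\theta^2}2 .$$
After one transition from $\bar x$, the relative entropy is at most $64\kappa r$, by (15) and $\varphi\le M/2$. After $O(\log(\kappa r/\theta))$ transitions it is at most $2\theta^2$, so the TV distance to $\omega$ is at most $\theta$. Output the resulting point.

The two exceptional events, the tilt, the restriction, and the chain contribute a total error of at most $2\theta+\theta/2+\theta^2+\theta\le\varepsilon$. The expected number of examples is $\widetilde O(\kappa d+\kappa\Delta/\varepsilon)$.

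### Lower bound

**Case 1 (the term $\kappa d$).** Let $f_\xi(x)=\xi L\|x\|^2/2$ with $\xi\sim\mathrm{Bernoulli}(p_i)$, where
$$p_0=1/\kappa,\qquad p_1=(1+d^{-1/2})/\kappa\le1/2 .$$
Both instances have heterogeneity zero.

Devroye et al. [8, Theorem 1.1] show that centered Gaussians with positive definite covariances $\Gamma_0,\Gamma_1$ have TV distance at least $\frac1{100}\min\{1,(\sum_j\vartheta_j^2)^{1/2}\}$, where the $\vartheta_j$ are the eigenvalues of $\Gamma_1^{-1}\Gamma_0-I$. Here every $\vartheta_j$ equals $d^{-1/2}$. The two output laws must therefore be at distance at least $1/100-2\varepsilon\ge1/130$.

Let $N$ be the number of examples drawn. By the chain rule, the relative entropy between the two transcripts is at most
$$\mathbb E_0N\cdot\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{2\,\mathbb E_0N}{\kappa d}.$$
Pinsker's inequality gives $\mathbb E_0N\ge\kappa d/130^2$.

**Case 2 (the term $\kappa\Delta/\varepsilon$).** We may assume $\Delta\ge\varepsilon$, since otherwise Case 1 suffices. Put
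$$s=15\varepsilon,\qquad p=\frac{s^2}{\kappa\Delta}\le\frac1\kappa,\qquad z=\frac{s\sqrt\mu}{pL}.$$
In instance 0, every loss is $\mu\|x\|^2/2$. In instance 1, this loss is replaced with probability $p$ by
$$\frac L2(x_1-z)^2+\frac\mu2\sum_{j\ge2}x_j^2 .$$
All losses have minimum zero, so the heterogeneity of instance 1 is at most $f(0)=pLz^2/2=\Delta/2$.

Under $\pi_1$, the first coordinate is Gaussian with precision $\mu'=\mu+p(L-\mu)\in[\mu,2\mu]$ and mean $s\sqrt\mu/\mu'\le R$. This mean is at least $s/\sqrt2$ standard deviations. Testing the event $\{x_1>0\}$ gives $\mathrm{TV}(\pi_0,\pi_1)\ge s/5=3\varepsilon$. By Lemma A.3, at least $\varepsilon/p=\kappa\Delta/(225\varepsilon)$ examples are needed in expectation. ∎
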